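# One Fixed Attention Pattern Simulates Massively Parallel Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

How much attention does a transformer need in order to run a parallel algorithm? Sanford et al. (2024) simulate $R$ rounds of massively parallel computation (MPC) with local memory $O(n^\delta)$ by a transformer of depth $O(R)$ and embedding dimension $O(n^{\delta+\epsilon})$. Their queries and keys have polynomial dimension and depend on the data. We show that one softmax matrix suffices. It is shared by all layers, depends on neither the input nor the protocol, and uses $O(\log n)$ bits of each token's position as queries and keys. The depth remains $O(R)$, the embedding dimension is $O(n^\delta)$, and a converse holds with the same parameters. With the original $n^\epsilon$ slack, two-dimensional queries and keys suffice. Unconditional lower bounds show that one dimension does not, and they locate a sharp threshold between logarithmic and polynomial depth for graph connectivity.

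## 1 Introduction

Many efficient transformers for algorithmic tasks are obtained by compiling parallel algorithms. The main theorem of Sanford et al. [1] is such a compiler. It takes an $R$-round MPC protocol with local memory $O(n^\delta)$ and total memory $O(n^{1+\gamma})$. For any $\delta'\in(\delta,1)$, it returns a single-head transformer with depth $O(R)$, embedding dimension $O(n^{\delta'})$, and $\max(0,O(n^{1+\gamma-\delta})-n)$ pause tokens.

That construction uses attention as a switchboard. Each token writes polynomially many addresses into its key, and a sharply peaked softmax connects senders to recipients. We show that the simulation needs neither data-dependent attention, nor polynomial query dimension, nor a peaked softmax. Our contributions are as follows.

1. We strengthen the theorem of [1] so that every layer uses the same input-independent attention matrix, whose logits have rank and magnitude $O(\log n)$. We allow $\delta'=\delta$, reduce the pause tokens to $O(n^{1+\gamma-\delta'})$, and give a causally masked version.
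2. We prove a converse, so these transformers and MPC are equivalent up to constant factors in rounds, local memory, and total memory.
3. We show that the original theorem holds with logits of rank two and fails with rank one. For each constant rank, we determine the exponent of the logit magnitude required at linear total memory.

## 2 Related work

**Transformers and MPC.** Sanford, Hsu, and Telgarsky [2] introduced the connection. The table compares simulations of $R$ rounds with local memory $O(n^\delta)$.

| Work | Depth | Embedding dimension $m$, heads $H$ | Attention pattern |
|---|---|---|---|
| [2] | $R+1$ | $m=O(n^{4\delta}\log n)$, $H=O(\log\log n)$ | input-dependent |
| [1] | $O(R)$ | $m=O(n^{\delta+\epsilon})$, $H=1$ | input-dependent |
| Back de Luca et al. [3] | $O(R\log n)$ | $H=O(n^\delta)$ | positional |
| Liu et al. [4] | $O(R)$ | $m=O(n^{\delta+\epsilon})$, $H=O(n^{\epsilon/4})$ | nearest-neighbor |
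| Theorem 1 | $O(R)$ | $m=O(n^\delta)$, $H=1$ | one fixed matrix |
| Theorem 3 | $O(R)$ | $m=O(n^{\delta+\epsilon})$, $H=1$ | positional, rank-two logits |

The reverse simulation in [2] uses quadratically many machines. Liu et al. [4] asked for an attention mechanism that matches MPC more tightly, and gave one that loses small polynomial factors in each direction. Theorems 1 and 2 lose only constants.

**Oblivious routing.** Chan et al. [5] showed that MPC communication can be made independent of the data at constant overhead. Our first step is a deterministic form of this principle, assembled from Leighton's columnsort [6] and Beneš's routing argument [7]. Beneš networks are also used in [3]. The new step is to carry this communication through a single fixed softmax head at constant cost in width. Fixed Fourier mixing has been studied empirically as a replacement for attention [8].

**Low-rank approximation of attention.** Our lower bounds follow the communication arguments of [1, 2]. They use the polynomial method of Alman and Song [9] and the idea of Gupta et al. [10] of first discarding keys with negligible weight. The geometric count in Lemma 18 adapts Dudley's argument for approximating convex bodies [11]. Chen et al. [12] study the related problem of streaming attention.

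## 3 Attention requirements of parallel computation

We work in the model of [1], with arbitrary token-wise MLPs and $O(\log n)$-bit precision (Appendix A). A transformer has *rank* $r$ if every query-key product $QK^\top$ has rank at most $r$. It has *scale* $B$ if all its logits lie in $[-B,B]$.

### 3.1 A single attention matrix

Let $u(i)\in\{0,1\}^d$ be the $d$ lowest bits of $i-1$, and fix a constant $\tau>0$. A *hypercube transformer* has one head, and every layer uses the attention matrix

$$A_{ij}=\frac{e^{\tau\langle u(i),u(j)\rangle}}{\zeta_i},\qquad \zeta_i=\sum_j e^{\tau\langle u(i),u(j)\rangle}.$$

We always have $d=O(\log n)$, so rank and scale are $O(\log n)$. The constant $\tau$ can be arbitrarily small, and every weight is within a factor $n^{O(\tau)}$ of uniform.

**Theorem 1** (Simplified version of Theorem 9). *Every $R$-round MPC protocol with $q$ machines and local memory $O(n^\delta)$ is simulated by a hypercube transformer with depth $O(R)$, embedding dimension $O(n^\delta)$, and $2^d=\Theta(q)$.*

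The difficulty is that one head mixes all coordinates in the same way. A token that needs one word from each of $k$ tokens receives a mixture of their entire vectors, and keeping those vectors apart costs a factor $k$ in width. We let them overlap and arrange for the unwanted terms to cancel. With suitable rescalings in the MLPs, two layers compute a Walsh–Hadamard transform, and four layers move every coordinate by its own offset.

**Theorem 2** (Simplified version of Theorem 10). *Every depth-$L$ hypercube transformer with these size parameters is simulated in $O(L)$ MPC rounds by $O(q)$ machines with local memory $O(n^\delta)$.*

Theorem 9 also covers causal masking. For connectivity with width $O(n^\epsilon)$ and depth $O(\log n)$, it uses $o(n)$ pause tokens. The conversion described in [1] uses $O(n\log n)$.

### 3.2 Constant rank

**Theorem 3** (Simplified version of Theorem 11). *For every constant $r\ge2$, the theorem of [1] holds with input-independent attention of rank $r$ and scale $O(n^{2(1+\gamma-\delta')/(r-1)}\log n)$.*

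The next theorem allows input-dependent attention and polynomially many pause tokens.

**Theorem 4** (Simplified version of Theorem 17). *Suppose a depth-$L$ transformer of rank $r$ and scale $B\ge2$ solves set disjointness or connectivity. If $r$ is constant, then $LHm\,B^{(r-1)/2}=\tilde\Omega(n)$. If $r$ and $B$ are $O(\log n)$ and either is $o(\log n)$, then $LHm\ge n^{1-o(1)}$.*

Disjointness takes $O(1)$ MPC rounds with linear total memory: compare corresponding blocks and aggregate along a tree. Hence rank one cannot simulate MPC, and the scale in Theorem 3 is optimal up to logarithmic factors when $\gamma=0$. In Theorem 1, neither rank nor scale can be made sublogarithmic while the other stays logarithmic.

**Corollary 5** (Threshold for connectivity). *Fix $r\ge2$, $\epsilon\in(0,1)$, and $\beta\ge0$. Consider transformers with $mH=O(n^\epsilon)$, rank $r$, and scale $O(n^\beta)$.*

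- *If $\epsilon+\beta(r-1)/2>1$, connectivity is solvable in depth $O(\log n)$ without pause tokens.*
- *If $\epsilon+\beta(r-1)/2<1$, it requires depth $n^{\Omega(1)}$, even with polynomially many pause tokens.*

*Proof.* For all $\gamma>0$ and $\delta\in(0,1)$, connectivity has a deterministic $O(\log n)$-round $(\gamma,\delta)$-MPC protocol [13]. Apply Theorem 3 with $\delta=\epsilon/2$, $\delta'=\epsilon$, and $\gamma<\delta$ so small that $2(1+\gamma-\epsilon)/(r-1)<\beta$. The second item follows from Theorem 4. ∎

## 4 Conclusion

A single diffuse attention pattern gives transformers the power of MPC, and transformers restricted to that pattern have no more power than MPC. As in [1], the MLPs are unrestricted and the constant in the depth depends on the memory exponents. We do not know whether constant rank can be combined with the lossless parameters of Theorem 1, or whether the scale in Theorem 3 is optimal for $\gamma>0$.

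## References

[1] C. Sanford, B. Fatemi, E. Hall, A. Tsitsulin, M. Kazemi, J. Halcrow, B. Perozzi, V. Mirrokni. Understanding transformer reasoning capabilities via graph algorithms. arXiv:2405.18512.

[2] C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268.

[3] A. Back de Luca, G. Giapitzakis, S. Yang, P. Veličković, K. Fountoulakis. Positional attention: Expressivity and learnability of algorithmic computation. arXiv:2410.01686.

[4] J. Liu, H. Yu, C. Sanford, A. Andoni, D. Hsu. Fast attention mechanisms: a tale of parallelism. arXiv:2509.09001.

[5] T-H. H. Chan, K.-M. Chung, W.-K. Lin, E. Shi. MPC for MPC: Secure computation on a massively parallel computing architecture. ITCS, 2020.

[6] T. Leighton. Tight bounds on the complexity of parallel sorting. IEEE Transactions on Computers, 1985.

[7] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

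[8] J. Lee-Thorp, J. Ainslie, I. Eckstein, S. Ontañón. FNet: Mixing tokens with Fourier transforms. NAACL, 2022.

[9] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.

[10] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.

[11] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory, 1974.

[12] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.

[13] S. Coy, A. Czumaj. Deterministic massively parallel connectivity. STOC, 2022.

[14] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

## A Theoretical preliminaries

Throughout, $n$ is sufficiently large, $R,L\ge1$, and a word has $\Theta(\log n)$ bits. We identify bit strings with the integers they represent. Hidden constants may depend on all parameters declared fixed.

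### A.1 Transformer models

**Definition 6.** A *transformer* acts on $T=n+N'\le n^{O(1)}$ tokens: inputs $x_1,\dots,x_n$, followed by $N'$ blank pause tokens. It sets $Y^0_i=\phi^0(x_i,i)\in\mathbb R^m$ and, for $\ell=1,\dots,L$,

$$Z^\ell=\sum_{h=1}^H\operatorname{softmax}\!\big(Y^{\ell-1}Q_{\ell,h}K_{\ell,h}^\top (Y^{\ell-1})^\top\big)\,Y^{\ell-1}V_{\ell,h},\qquad Y_i^\ell=\phi^\ell(Z_i^\ell,i).$$

Token $i$ outputs $\psi(Y_i^L,i)$. The MLPs $\phi^\ell$ and $\psi$ are arbitrary functions. Attention is bidirectional unless we specify *causal masking*, under which token $i$ attends only to tokens $j\le i$.

Weights and embeddings are multiples of $2^{-p}$ of magnitude at most $2^p$, where $p=O(\log n)$. Softmax outputs must be rounded, and we make the convention explicit. An *execution* replaces each entry of each $Z^\ell$ by a multiple of $2^{-p}$ at distance at most $2^{-p}$. A transformer *computes* a function if every execution returns its value, and a bound on the scale must hold in every execution. Our constructions meet this requirement, and the converse and the lower bounds rely on it.

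**Definition 7.** Fix a dyadic rational $\tau>0$. A *hypercube transformer* has $H=1$ and $m=d+w$. Every embedding entering an attention layer has the form $(u(i),v_i)\in\{0,1\}^d\times\mathbb R^w$, where $u(i)=(i-1)\bmod 2^d$ is the *label* of token $i$. In every layer, $K$ is the projection onto the first $d$ coordinates, $Q=\tau K$, and $V=I-K$.

### A.2 MPC protocols

**Definition 8.** Fix $\gamma\ge0$ and $\delta\in(0,1)$. A deterministic *$(\gamma,\delta)$-MPC protocol* has $q=\Theta(n^{1+\gamma-\delta})$ machines with $s=O(n^\delta)$ words each, where $qs\ge n$. The $n$ input words, and finally the $n$ output words, are stored in order with $s$ words per machine.

In each round, every machine applies an arbitrary function to its memory to produce a list of at most $s$ words with destinations. Every machine receives at most $s$ words. These form its new memory, ordered by sender and then by position in the sender's list.

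For a task with a one-word answer, we take that answer to be output word $n$.

## B Fixed attention and MPC

**Theorem 9** (Formal version of Theorem 1; hypercube transformers simulate MPC). *Fix $\gamma\ge0$, $0<\delta\le\delta'<1$, and $\tau$. Any function computed by an $R$-round $(\gamma,\delta)$-MPC protocol is computed by a hypercube transformer with*

$$L=O(R),\qquad m=O(n^{\delta'}),\qquad 2^d=\Theta(n^{1+\gamma-\delta'}),\qquad N'=\max(0,2^d-n).$$

*For a one-word answer and $R\le n^{O(1)}$, the same holds under causal masking, with $N'=O(R\,2^d)$ and the answer at the last token.*

**Theorem 10** (Formal version of Theorem 2; MPC simulates hypercube transformers). *Fix $\gamma\ge0$, $\delta\in(0,1)$, and $\tau$. Any function computed by a depth-$L$ hypercube transformer with $m=O(n^\delta)$ and $2^d=\Theta(n^{1+\gamma-\delta})$ is computed by an $O(L)$-round $(\gamma,\delta)$-MPC protocol.*

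**Theorem 11** (Formal version of Theorem 3; constant rank simulates MPC). *Fix $\gamma\ge0$, $0<\delta\le\mu<\delta'<1$, and an integer $r\ge2$. Any function computed by an $R$-round $(\gamma,\delta)$-MPC protocol is computed by a single-head transformer with input-independent attention, rank $r$, and*

$$L=O(R),\quad m=O(n^{\delta'}),\quad B=O\big(n^{2(1+\gamma-\delta')/(r-1)}\log n\big),\quad N'=\max(0,O(n^{1+\gamma-\mu})-n).$$

Both constructions pass through an intermediate model.

**Definition 12.** A *shift program* acts on an array $X$ of $O(\log n)$-bit integers with $P=2^d$ rows and $w=2^b$ columns, where $n\le Pw\le n^{O(1)}$. Write $i-1=c(i)P+u(i)$ with $0\le u(i)<P$. Input word $i$ starts in cell $(u(i),c(i))$, and all other cells start at zero. Output word $i$ is read from the same cell. The program is a fixed sequence of two kinds of operations.

- A *row step* applies an arbitrary function to each row. The function may depend on the row index.
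- A *shift* has fixed offsets $a_c\in\{0,1\}^d$, one per column, and replaces each $X[u,c]$ by $X[u\oplus a_c,c]$.

**Proposition 13** (Shift programs simulate MPC). *For fixed $\mu\in[\delta,1)$, an $R$-round $(\gamma,\delta)$-MPC protocol is simulated by a shift program with $O(R)$ shifts, $w=\Theta(n^\mu)$, and $P=\Theta(n^{1+\gamma-\mu})$.*

**Proposition 14** (Hypercube transformers simulate shift programs). *A program with $S$ shifts is simulated by a hypercube transformer with $L=4(S+1)$, $m=d+w$, and $N'=\max(0,P-n)$. If $S\le n^{O(1)}$, then under causal masking $N'=LP$ suffices to deliver output word $n$ to the last token.*

*Proof of Theorem 9.* Combine the two propositions with $\mu=\delta'$. ∎

### B.1 Proof of Proposition 13

Choose powers of two $w=\Theta(n^\mu)$ and $P=\Theta(n^{1+\gamma-\mu})$ with $w\ge4s$ and $Pw\ge4qs$. Then $d/b=O(1)$.

**Lemma 15** (Fixed permutations). *Any fixed permutation of the cells can be performed with row steps and $O(1)$ shifts.*

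*Proof.* We recall the argument of [7]. Let $\pi$ permute a product $U\times U'$. Form a bipartite multigraph on two copies of $U'$ with one edge for each element $z$, joining the second coordinates of $z$ and $\pi(z)$. The graph is $|U|$-regular, so by König's theorem it has a proper edge coloring with color set $U$. Move each $z$ in three steps:

1. Replace its first coordinate by its color.
2. Replace its second coordinate by that of $\pi(z)$.
3. Replace the color by the first coordinate of $\pi(z)$.

Each step is a bijection because the coloring is proper. The middle step consists of one permutation of $U'$ per color, and we can recurse on these in parallel. Thus a permutation of a product of $k+1$ sets is a composition of $2k+1$ permutations that each change only one coordinate.

Take as coordinates the column index and $k=\lceil d/b\rceil$ blocks of at most $b$ row bits. A permutation that changes only the column is a row step.

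Now consider a permutation that changes only a block $u_I$ of row bits. Let $c'$ be the first $|I|$ column bits. The three moves

$$c'\leftarrow c'\oplus u_I,\qquad u_I\leftarrow u_I\oplus c',\qquad c'\leftarrow c'\oplus u_I$$

exchange $u_I$ and $c'$. The outer moves are row steps, and the middle move is a shift. After this exchange the desired permutation is a row step, and we then exchange back. ∎

Designate $M=Pw/2\ge2qs$ *working cells*, numbered $1,\dots,M$. A *stage* takes fixed disjoint groups of at most $w/2$ working cells and applies an arbitrary function to each group.

**Lemma 16** (Stages and sorting). *A stage takes $O(1)$ shifts. So does sorting the working cells.*

*Proof.* Pack the groups into rows, opening a new row whenever the next group does not fit. Every closed row is more than half full, so $P$ rows suffice. Use Lemma 15 to move the cells into this arrangement, apply a row step, and move them back.

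For sorting we use columnsort [6]. If $g$ is even, $k$ divides $g$, and $g\ge2(k-1)^2$, columnsort sorts $gk$ items in four passes with fixed permutations between them. Each pass sorts fixed disjoint groups of $g$ or $g/2$ items.

For $2^a$ items we may take $g=2^{\lceil(2a+1)/3\rceil}\le 2^{2a/3+1}$. After $j$ levels of recursion, there are at most $4^j$ passes, on groups of size at most $8M^{(2/3)^j}$. For some constant $j$ this size is at most $w/2$, and then every pass is a stage. ∎

*Proof of Proposition 13.* We keep the memory of machine $a$ in working cells $(a-1)s+1,\dots,as$, padded with dummy entries. A fixed permutation puts the input in this form.

A *packet* is a tuple (destination, dummy flag, sender, list position, word), encoded in one cell. Packets are ordered lexicographically, with real packets before dummies for each destination. Blank cells come last. One round is simulated as follows.

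1. In one stage, replace each machine's memory by its outgoing packets, padded with blanks. Write $s$ dummy packets addressed to each machine in cells $qs+1,\dots,2qs$, and blank the remaining working cells.
2. Sort. The packets for each machine now form an interval of length at least $s$. Its real packets, of which there are at most $s$, come first.
3. Erase the packet in each cell $j>s$ whose destination equals that in cell $j-s$. To do this, cut the cells into segments of length $s$. Two stages mark the packets to be erased, one pairing segments $(1,2),(3,4),\dots$ and the other pairing $(2,3),(4,5),\dots$. These groups have size at most $2s\le w/2$. A third stage erases the marked packets.
4. Sort again.

Step 3 keeps exactly the first $s$ packets for each machine, including all its real packets. Step 4 therefore restores the invariant. After the last round, one stage strips the packet headers and a fixed permutation positions the output. Lemmas 15 and 16 give $O(R)$ shifts in total. ∎

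### B.2 Proof of Proposition 14

**One layer.** Put $\kappa=e^\tau$ and

$$G=\begin{pmatrix}1&1\\1&\kappa\end{pmatrix},\qquad \mathbf G=G^{\otimes d},\qquad\text{so that}\quad \mathbf G[u,u']=e^{\tau\langle u,u'\rangle}.$$

Say that the tokens *emit* an array $X$ if $X[u,\cdot]=\sum_{j:u(j)=u}v_j$ for every label $u$. In that case the last $w$ coordinates of the attention output at token $i$ are

$$\zeta_i^{-1}(\mathbf GX)[u(i),\cdot]. \tag{1}$$

Since $\zeta_i$ is independent of the input, the MLP at token $i$ can recover row $u(i)$ of $\mathbf GX$.

The first $P$ tokens carry each label once, and we call them *representatives*. They can emit any array whose rows they know, while all other tokens write $v_j=0$. Hence one layer multiplies the array by $\mathbf G$. Between layers, the MLPs can multiply each cell by any prescribed constant.

**Two layers give a Hadamard transform.** The polynomial $(t-1)(t-\kappa^2)+(t-\kappa)^2$ is positive at $t=1$ and negative at $t=\kappa$. Let $t\in(1,\kappa)$ be a root, and set

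$$D=\operatorname{diag}(t,-1),\qquad E=\operatorname{diag}\Big(1,\frac{t-1}{t-\kappa}\Big).$$

Then

$$GDG=\begin{pmatrix}t-1&t-\kappa\\t-\kappa&t-\kappa^2\end{pmatrix},\qquad EGDGE=(t-1)\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

Taking Kronecker powers, the Walsh–Hadamard matrix $W[u,v]=(-1)^{\langle u,v\rangle}$ satisfies

$$W=(t-1)^{-d}\,E^{\otimes d}\,\mathbf G\,D^{\otimes d}\,\mathbf G\,E^{\otimes d}.$$

**Four layers give a shift.** For an offset $a$, let $\Delta_a$ be diagonal with entries $(-1)^{\langle a,v\rangle}$. The $(u,u')$ entry of $2^{-d}W\Delta_aW$ is

$$2^{-d}\sum_v(-1)^{\langle u\oplus a\oplus u',\,v\rangle}=\mathbf 1[u'=u\oplus a].$$

Shifting a column by $a$ is therefore multiplication by

$$D_4\,\mathbf G\,D_3\,\mathbf G\,D_2\,\mathbf G\,D_1\,\mathbf G\,D_0, \tag{2}$$

where the $D_j$ are diagonal with entries of magnitude at most $2^{O(d)}=n^{O(1)}$. Only the diagonal factors depend on $a$, and the MLPs may use different factors in different columns. Four layers thus shift all columns at once, each by its own offset.

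**Input, row steps, and output.** Begin with an extra shift whose offsets are all zero. In its first layer, each input token $i$ writes $D_0[u(i),u(i)]\,x_i$ in coordinate $c(i)$ and zeros elsewhere, and pause tokens write zero. This emits $D_0$ times the initial array.

After every shift, each token knows the row given by its label, so its MLP can perform the following row steps. Finally, token $i\le n$ outputs entry $c(i)$ of its row.

**Precision.** Between shifts the array consists of integers of magnitude $n^{O(1)}$. Every factor in (2) has $\ell_\infty$ operator norm $n^{O(1)}$, and $\zeta_i\le T\kappa^d=n^{O(1)}$. None of these bounds depends on $p$.

A shift rounds the emitted values and attention outputs a constant number of times. Its total entrywise error is therefore at most $n^{O(1)}2^{-p}$. For a large enough $p=O(\log n)$, all numbers are in range and this error is below $1/2$. Rounding to integers after each shift recovers the exact array in every execution.

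**Causal masking.** Append $L$ blocks of $P$ pause tokens, and call the input block $0$. Each pause block contains every label once. In layer $\ell$, only block $\ell-1$ emits nonzero values, and block $\ell$ serves as the representatives.

Every token of block $\ell$ sees all of block $\ell-1$. So (1) holds for it with $\zeta_i$ summed over $j\le i$, which is still independent of the input. The last token has label $u(n)$ and can return output word $n$. ∎

### B.3 Proof of Theorem 10

Pad the value vectors with zeros so that $w=2^b=\Theta(n^\delta)$. Use one machine per label, with local memory a large enough multiple of $n^\delta$. In one round, machine $u$ collects the at most $\lceil n/2^d\rceil=O(n^\delta)$ inputs with label $u$. It evaluates $\phi^0$ for all tokens with that label and sums their values. This gives row $u$ of the emitted array $X$, whose entries have $O(\log n)$ bits.

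To compute $\mathbf GX$, split the row bits into $\lceil d/b\rceil=O(1)$ blocks $I$ of size at most $b$. For each block, exchange it with $|I|$ column bits, apply $G^{\otimes|I|}$ locally, and exchange back. An exchange permutes the cells, so it takes one round in which every machine sends and receives $w$ cells.

All these maps have norm $n^{O(1)}$. Keeping $O(\log n)$ bits per cell therefore gives (1) to within $2^{-p-1}$. Rounding to the nearest multiple of $2^{-p}$ gives a permitted attention output for every token with label $u$.

Machine $u$ now evaluates $\phi^\ell(\cdot,i)$ on this output for each such token $i$ and sums the new values. Repeating this for all layers follows one execution of the transformer. At the end, the machine evaluates $\psi$ for its input tokens and sends the outputs to their places. The total is $O(L)$ rounds. ∎

### B.4 Proof of Theorem 11

Take the program of Proposition 13 with $w=\Theta(n^\mu)$. Choose a power of two $k=\Theta(n^{\delta'-\mu})$, and put $J=P/k=\Theta(n^{1+\gamma-\delta'})$. The $d$ row bits are covered by $O(1)$ sets $I$ of size $\log_2k$. Every shift is a composition of $O(1)$ shifts whose offsets are all supported in one such set. We perform each of these in one layer.

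Divide the tokens into $J$ classes according to their label bits outside $I$. Assign the classes unit vectors $z_g\in\mathbb R^r$ at pairwise distance $\Omega(J^{-1/(r-1)})$. Such vectors are obtained by lifting a grid in a small cube of $\mathbb R^{r-1}$ to the upper hemisphere.

A token of class $g$ uses $\sqrt{B_0}\,z_g$ as its query and key, where $B_0=C_0J^{2/(r-1)}\log n$. For large enough $p$, rounding these vectors changes each logit by at most $1$, so the scale is at most $B_0+1$. We have $\langle z_g,z_{g'}\rangle=1-\|z_g-z_{g'}\|^2/2$. Each token therefore weights the members of its own class equally, and weights every other token at most $n^{-C}$ times as much. The constant $C$ can be made arbitrarily large by increasing $C_0$.

Value vectors consist of $k$ slots of length $w$, so $m=r+kw=O(n^{\delta'})$. The representative of row $u$ writes that row in slot $u_I$, and all other entries are zero. Within a class, each coordinate has at most one nonzero contributor.

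Multiply a token's attention output by the size of its class, which is independent of the input. If $U=n^{O(1)}$ bounds the array entries, the result lists the $k$ rows of that class with entrywise error at most $2UTn^{-C}+T2^{-p}$. For suitable $C$ and $p$ this is below $1/2$, and rounding recovers the rows exactly. Since $u\oplus a_c$ lies in the class of $u$, the MLP can form the shifted row.

One initial layer of the same kind loads the input, with token $i$ writing $x_i$ at position $c(i)$ of slot $u(i)_I$. Row steps and outputs are handled as in Appendix B.2. The number of tokens is $\max(n,P)$. ∎

## C Negative results for small rank and scale

Graphs use the node/edge encoding of [1], which has one token per vertex or edge, optional blank tokens, and a final task token. For set disjointness, the input is the concatenation of two indicator vectors.

**Theorem 17** (Formal version of Theorem 4). *Suppose a bidirectional or causal transformer of rank $r\ge1$ and scale $B\ge2$ computes set disjointness, connectivity, cycle check, or shortest path on $n$ input tokens.*

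*(a) If $r$ is fixed, then $LHm\,B^{(r-1)/2}\ge n/\log^{O(1)}n$.*

*(b) If $r,B=O(\log n)$ and either is $o(\log n)$, then $LHm\ge n^{1-o(1)}$.*

The proof uses the following approximation lemma.

**Lemma 18** (Approximate rank of attention). *Consider finitely many queries $y\in\mathbb R^r$ and keys $k\in\mathbb R^r$ with $|\langle y,k\rangle|\le B$, where $2\le B\le n^{O(1)}$. Put $h(y)=\max_k\langle y,k\rangle$ and $F[y,k]=e^{\langle y,k\rangle-h(y)}$. For fixed $C>0$ and $\eta=n^{-C}$, the matrix $F$ is entrywise within $\eta$ of a matrix of rank at most $\rho$, where*

$$\rho=B^{(r-1)/2}\log^{O(1)}n\ \text{ in case (a)},\qquad \rho=n^{o(1)}\ \text{ in case (b)}.$$

### C.1 Proof of Theorem 17

We may assume $m,H\le n$. All logits and values then have magnitude $n^{O(1)}$, so we may also assume $B\le n^{O(1)}$.

**Hard instances.** Alice and Bob hold subsets of $[n']$, where $n'=\Theta(n)$. Deciding deterministically whether the subsets intersect requires $\Omega(n)$ bits of communication [14].

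For the graph tasks, take the vertices $1,\dots,n'$ together with a source and a sink. Alice joins the source to her elements, and Bob joins his elements to the sink. Each potential edge has a reserved token, which is blank if the edge is absent. The sets intersect exactly when source and sink are connected, in which case their distance is two. If we add a source-sink edge, the sets intersect exactly when there is a cycle.

Order the tokens so that Alice knows a prefix and Bob knows the rest, including the task and pause tokens.

**Simulating a head.** Each player maintains the embeddings of their own tokens in a common execution. We describe Alice's message for one head. Bob's message is symmetric, and under causal masking it is not needed.

For an embedding $y$ and one of Alice's tokens $j$, write $\ell(y,j)=yQK^\top Y_j^\top$. Alice considers the finite set of representable $y$ with $|\ell(y,j)|\le B$ for all her tokens. This set contains Bob's actual embeddings. After factoring $QK^\top$ through $\mathbb R^r$, she applies Lemma 18 and obtains an approximation $\tilde F$ to $F[y,j]=e^{\ell(y,j)-h(y)}$.

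Among the columns of $\tilde F$, she chooses a basis $\mathcal J$ of maximum volume. Thus $|\mathcal J|\le\min(\rho,T)$. By Cramer's rule, every column $j$ is a combination of the basis columns with coefficients $|\lambda_{jl}|\le1$. It follows that

$$\Big|F[y,j]-\sum_{l\in\mathcal J}\lambda_{jl}F[y,l]\Big|\le(T+1)\eta .$$

Let $\bar v_j=(Y_jV,1)$. For each $l\in\mathcal J$, Alice sends $Y_l$ and an entrywise $\eta$-approximation $\hat v_l$ of $\sum_j\lambda_{jl}\bar v_j$. This takes $O(\rho m\log n)$ bits. For each of Bob's embeddings $y$,

$$\Big\|\sum_j e^{\ell(y,j)}\bar v_j-\sum_{l\in\mathcal J}e^{\ell(y,l)}\hat v_l\Big\|_\infty\le e^{h(y)}\,n^{O(1)}\,\eta ,$$

where the exponent in $n^{O(1)}$ does not depend on $C$.

The first sum is Alice's contribution to the softmax numerator and denominator, and Bob knows his own contribution exactly. The true denominator is at least $e^{h(y)}$, and the true quotient has magnitude $n^{O(1)}$. For large enough $C$, Bob therefore obtains the head's output to within $2^{-p-1}/H$.

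Summing over heads and rounding extends the execution by one layer. After $L$ layers Bob knows the answer. Hence $LH\rho m\log n=\Omega(n)$, and Lemma 18 gives both claims. ∎

### C.2 Proof of Lemma 18

Applying a polynomial of degree $D$ entrywise to a matrix of rank $r$ gives rank at most $\binom{D+r}{r}$, as one sees by expanding into monomials.

**Case (b).** Replace $e^{\langle y,k\rangle}$ by its Taylor polynomial of degree $D$, and keep the row factor $e^{-h(y)}$. The error is at most $e^{2B}\big(eB/(D+1)\big)^{D+1}$.

For $B=O(\log n)$, some $D=O(\log n)$ makes this at most $\eta$. If $B=\xi\ln n$ with $\xi\to0$, take $D=\lceil\ln n/\sqrt{\ln(1/\xi)}\,\rceil=o(\log n)$. Then $eB/D\le\sqrt\xi$ for large $n$, and the error is $n^{-\omega(1)}$. In either situation $D$ and $r$ are $O(\log n)$ and one of them is $o(\log n)$, so $\binom{D+r}{r}=n^{o(1)}$.

**Case (a).** If all keys vanish, then $F$ has rank one. Otherwise we may assume that the keys span $\mathbb R^r$, since restricting to their span only improves the bound. Express the keys in a maximum-volume basis chosen among them, and express the queries in the dual basis. Then $\|k\|_\infty\le1$ by Cramer's rule, and $\|y\|_\infty\le B$.

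Put $\Lambda=\ln(1/\eta)$ and $\sigma(y,k)=h(y)-\langle y,k\rangle\ge0$, so that $F=e^{-\sigma}$. Call a pair *active* if $\sigma\le\Lambda$. We cover the active pairs by a small number of disjoint combinatorial rectangles on which $\sigma\le4\Lambda+2r$.

*Classes of queries.* The queries with $\|y\|_\infty\le1$, paired with all keys, form one such rectangle. Classify each remaining query by

- the power of two $\theta\ge1$ with $\theta<\|y\|_\infty\le2\theta$,
- the first coordinate that attains the norm, and
- the sign of that coordinate.

There are $O(\log B)$ classes. Fix one. After reordering coordinates, write $y=t(\pm1,x)$ and $k=(k_1,z)$, with $t\in(\theta,2\theta]$ and $x,z\in[-1,1]^{r-1}$. For two pairs $(y,k)$ and $(y',k')$ whose queries lie in this class, direct expansion gives

$$\frac{\sigma(y,k')}{t}+\frac{\sigma(y',k)}{t'}=\frac{\sigma(y,k)}{t}+\frac{\sigma(y',k')}{t'}+\langle x-x',z-z'\rangle. \tag{3}$$

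The left side is nonnegative. So if both pairs are active, then $\langle x-x',z-z'\rangle\ge-2\Lambda/\theta$.

*Counting types.* Define the *type* of $(y,k)$ as $(\mathbf a,\mathbf b)=(\lfloor\sqrt\theta\,x\rfloor,\lfloor\sqrt\theta\,z\rfloor)$, with floors taken coordinatewise. The sum $\mathbf a+\mathbf b$ takes $O(\theta^{(r-1)/2})$ values. Two active pairs with the same sum satisfy

$$\|x-x'\|_2^2\le\|(x+z)-(x'+z')\|_2^2-2\langle x-x',z-z'\rangle\le\frac{4r+4\Lambda}{\theta}.$$

For each sum, active pairs therefore have only $O(\Lambda^{(r-1)/2})$ values of $\mathbf a$. In total they have $O((\theta\Lambda)^{(r-1)/2})$ types.

*Rectangles.* For each of these types, form the product of all queries and all keys that occur in active pairs of that type. Every pair in this rectangle has that same type. The rectangles are thus disjoint, and they cover the active pairs of the class.

For $(y,k')$ in a rectangle, choose active pairs $(y,k)$ and $(y',k')$ of its type. Then $|\langle x-x',z-z'\rangle|\le r/\theta$, and (3) gives

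$$\sigma(y,k')\le \frac{t\,(2\Lambda+r)}{\theta}\le4\Lambda+2r .$$

*Approximation.* Over all classes there are $O((B\Lambda)^{(r-1)/2}\log B)$ rectangles. Outside them $F\le\eta$, and we replace $F$ by zero. On each rectangle, replace $e^{-\sigma}$ by its Taylor polynomial of degree $D=\lceil e^2(4\Lambda+2r)\rceil$, which has error at most $e^{-D}\le\eta$.

The matrix $\sigma$ has rank at most $r+1$, so each rectangle contributes rank at most $\binom{D+r+1}{r+1}=O(\Lambda^{r+1})$. Since $\Lambda$ and $\log B$ are $O(\log n)$, summing over the rectangles proves the bound. ∎
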